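# The Computational Price of Borrowing Strength in Multi-source Graph Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several sources observe different parts of one graphical model, strong edges can force the presence of edges too weak to detect. Keret, Taeb and Shojaie showed that an integer program exploits this effect. We determine how much of the gain efficient computation retains in a class of two-source Gaussian models on $p$ variables. The models are well conditioned, have degree at most nine, and have hidden components with at most three neighbors. Each weak edge is strong in the other source, is forced by the strong edges, and has strength at least $\beta$, where $\beta\to0$ at most polynomially fast. With unlimited computation, $O(\log p)$ observations per source recover both local graphs. Unless $\mathrm{NP}=\mathrm{RP}$, the sharp worst-case threshold for polynomial-time estimators is $2\beta^{-2}\log p$ when at most one edge is weak. Under the randomized exponential time hypothesis, it is $2(1+\sqrt\alpha)^2\beta^{-2}\log p$ when at most $p^\alpha$ edges are weak, and subexponential time does not lower it. Estimating each source separately already attains this order. The proofs encode an arbitrary Boolean formula in two latent projections.

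## 1. Introduction

The difficulty of learning a Gaussian graphical model is usually set by its weakest edge. If the degree is bounded and the nonzero partial correlations have magnitude at least $\beta$, then order $\beta^{-2}\log p$ observations are necessary (Wang et al. 2010), and that many suffice in polynomial time (Misra et al. 2020).

Keret, Taeb and Shojaie (2026), henceforth KTS, found a way around this beta-min requirement when there are several sources. Each source has its own distribution and observes its own variables, but all local graphs are latent projections of one global graph. Omitting a weak edge from one projection may then be impossible without also omitting a strong edge somewhere. Their Theorem 11 and Proposition 12 turn this into a sample size bound that can be independent of the weakest edge. Their estimator solves a mixed-integer program. For larger problems they propose coordinate descent, and they suggest cutting planes as future work. We ask whether any efficient method can have the same guarantee.

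Three lines of earlier work bear on this question. The first combines models on overlapping variable sets. It includes the undirected constructions of Kim (2004) and Massa and Lauritzen (2010), and graph quilting (Vinci et al. 2019). For causal graphs, finding a structure compatible with many given marginal structures is NP-hard (Triantafillou et al. 2010). Hardness of assembling a global graph does not, however, limit how well the local graphs can be estimated.

The second line proves gaps between statistical and efficient sample sizes. Recent results on Gaussian graph testing (Choi et al. 2026) and missing data (Verchand et al. 2026) rely on an average-case conjecture or restrict the algorithm. Gaps from worst-case assumptions are known for sparse regression with poorly conditioned designs (Zhang et al. 2014). The closest in method is Blanc et al. (2025), who build concept classes whose examples determine an NP witness without revealing it efficiently. We use that general idea within an existing statistical model and obtain exact leading constants.

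The third line concerns support recovery for Gaussian means, where $2(1+\sqrt\alpha)^2\log p$ is the known boundary for exact recovery (Butucea et al. 2018; Gao and Stoev 2020). There it is an information-theoretic boundary. Here it becomes a purely computational one.

### 1.1. Our contributions

We study the two-source class of Definition 3. Its models have bounded degree, hidden boundary size and condition number, and every weak edge is both strong in the other source and forced by the strong edges. For $\beta\to0$ at most polynomially fast, the worst-case sample sizes for recovering the local graphs are as follows.

| Weak edges | Unlimited computation | Sharp polynomial-time threshold | Hypothesis for the lower bound |
|---|---|---|---|
| at most one | $O(\log p)$ | $2\beta^{-2}\log p$ | $\mathrm{NP}\ne\mathrm{RP}$ |
| at most $p^\alpha$ | $O(\log p)$ | $2(1+\sqrt\alpha)^2\beta^{-2}\log p$ | randomized exponential time hypothesis |

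In the first row, the KTS estimator itself succeeds with $O(\log p)$ observations. Since $1/\beta$ can be any polynomial, their guarantee has no polynomial-time counterpart unless $\mathrm{NP}=\mathrm{RP}$, even with polynomially more data. The lower bounds apply to estimators that return just one local graph.

Our construction also shows that two-source projection-equivalence classes can encode the solution set of any Boolean formula. In particular, the edge identifiability problem of KTS is coNP-complete.

### 1.2. Notations

We write $ij$ for the pair $\{i,j\}$, $N(i)$ for the neighbors of $i$, and $G[U]$ for an induced subgraph. Inclusions between graphs refer to their edge sets. SHD is the number of pairs on which two graphs differ, and $\Phi$ is the standard normal distribution function. A 3-CNF $\varphi$ is a conjunction of clauses with at most three literals each, and $|\varphi|$ counts its variables and clauses.

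## 2. Setup and Compensation

### 2.1. Setup

Let $|V|=p$. Source $k\in\{1,2\}$ observes the variables in $S_k$, where $S_1\cup S_2=V$.

**Definition 1 (Latent projection).** For a graph $G$ on $V$, the graph $\pi_k(G)$ on $S_k$ joins $i$ and $j$ when some $i$–$j$ path in $G$ has no interior vertex in $S_k$. The equivalence class $\mathrm{EC}(G)$ consists of all graphs on $V$ with the same two projections as $G$.

The high-dimensional theory of KTS restricts the search by a degree bound and a boundary bound. We fix these at nine and three. Thus $\mathfrak G$ is the set of graphs $G$ of maximum degree at most $9$ in which, for each $k$, every component of $G[V\setminus S_k]$ has at most $3$ neighbors in $S_k$. The projections of such graphs have degree at most $18$.

**Definition 2 (Model).** A model consists of $S_1,S_2$, a graph $G^\star$, and two centered Gaussian laws on $\mathbb R^V$ whose precision matrices both have off-diagonal support $G^\star$. We require the precision matrix $\Omega_k$ of the $k$th law's marginal on $S_k$ to have off-diagonal support $\pi_k(G^\star)$.

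The last requirement is Assumption 1 of KTS. The data are $n$ independent observations from each of the two marginals. The *strength* of an edge $ij$ of $\pi_k(G^\star)$ is $|\Omega_{k,ij}|/\sqrt{\Omega_{k,ii}\Omega_{k,jj}}$. The edge is *strong* if its strength is at least $\rho:=1/100$, and *weak* otherwise.

**Definition 3 (Compensated models).** For $s\ge1$ and $0<\beta<\rho$, the class $\mathcal P(p,s,\beta)$ consists of the models with the following properties.

- **(A1)** $G^\star\in\mathfrak G$, and the eigenvalues of $\Omega_1$ and $\Omega_2$ lie in $[1/2,2]$.
- **(A2)** Every projected edge has strength at least $\beta$, at most $s$ are weak, and a weak edge of either source is a strong edge of the other.
- **(A3)** If $G\in\mathfrak G$ and each $\pi_k(G)$ contains the strong edges of source $k$, then $\pi_k(G)\supseteq\pi_k(G^\star)$ for both $k$.

**Remark 1 (The KTS guarantee covers this class).** We use the notation of Section 6 of KTS, with source weights $1/2$. Omitting a strong neighbor raises a node's population residual variance by at least $\rho^2/2$. By (A3), their separation therefore satisfies $\delta_{kj}(q)\ge\rho^2/4$ for all $k,j,q$. At most $2s$ source–node pairs meet a weak edge, so $\Gamma^-(4s)\ge\rho^2/8$. With their smallest admissible penalty, $q_{\min}=O(s)$ once $n/\log p$ exceeds a constant. Their Theorem 11 then recovers $\mathrm{EC}(G^\star)$ from $O(s^2\log p)$ observations, whatever the value of $\beta$.

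### 2.2. The role of the degree and boundary bounds

The bounds defining $\mathfrak G$ matter in (A3). Without them, compensation reduces to connectivity. The next result allows any number of sources and is proved in Appendix A.1.

**Proposition 1.** *Let $H_k$ be a graph on $S_k$ for $k=1,\dots,K$. Fix distinct $i,j\in S_1$ and put $R=S_1\setminus\{i,j\}$. The following are equivalent.*

1. *Every graph $G$ on $V$ with $\pi_k(G)\supseteq H_k$ for all $k$ has $ij\in\pi_1(G)$.*
2. *The graph $\bigcup_{k:\,S_k\supseteq R}H_k$ has an $i$–$j$ path avoiding $R$.*

Without the bounds, then, a source can help force $ij$ only if it observes all of $R$, and a graph search finds every forced edge. We show next that the restricted search used in the KTS theory behaves very differently.

## 3. Encoding a formula in two latent projections

### 3.1. Blocks

Let $V_0$ be a set of variables seen by both sources. Take a family of distinct four-element subsets of $V_0$, called *blocks*. For each block $Q$, add a variable $a_Q$ seen only by source 1 and a variable $b_Q$ seen only by source 2.

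Call $G$ *split* if every block is a union of disjoint pairs $Q^1,Q^2$ such that
$$N(b_Q)=Q^1\cup\{a_Q\},\qquad N(a_Q)=Q^2\cup\{b_Q\}.$$
We then say that $Q$ *supplies* $Q^k$ to source $k$. Edges of $G[V_0]$ are called *direct*. The projections of a split graph are
$$
\begin{aligned}
\pi_1(G)&=\{a_Qv:v\in Q\}\cup G[V_0]\cup\{Q^1\},\\
\pi_2(G)&=\{b_Qv:v\in Q\}\cup G[V_0]\cup\{Q^2\},
\end{aligned}\tag{1}
$$
where $Q$ ranges over all blocks. Each $v\in V_0$ has one neighbor outside $V_0$ for every block containing it.

**Lemma 2.** *Suppose every component of $G[V\setminus S_1]$ and of $G[V\setminus S_2]$ has at most three neighbors outside itself. If $a_Qv\in\pi_1(G)$ and $b_Qv\in\pi_2(G)$ whenever $v\in Q$, then $G$ is split.*

The proof is in Appendix A.2.

### 3.2. The construction

An *instance* is a 3-CNF $\varphi$ with $m\ge0$ distinct *probed* variables $x_{i_1},\dots,x_{i_m}$. Write $\theta(x)=(x_{i_1},\dots,x_{i_m})$. For $j\le m$, call $(\neg x_{i_j})$ the $j$th *probe clause*, and number the clauses of $\varphi$ from $m+1$ onward. A satisfying assignment has to satisfy only $\varphi$.

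We may assume that each variable occurs at most three times in all these clauses, and at most once in each. To arrange this, give each occurrence of a repeated variable its own copy and link the copies by a cycle of implications (Tovey 1984). This changes $|\varphi|$ by a constant factor and preserves the satisfying assignments and $\theta(x)$.

**Variables.** Variable $i$ receives a hub $h_i$, rim vertices $z_{i,t}$, tips $u_{i,t}$, and six blocks
$$Q_{i,t}=\{h_i,z_{i,t},z_{i,t+1},u_{i,t}\},\qquad t\in\mathbb Z_6 .$$
The six pairs $h_iz_{i,t}$ are its *spokes*.

**Clauses.** Clause $j$ receives a pair of vertices $e_j=\{\bar u_j,\bar z_j\}$. Give the occurrences of variable $i$ distinct positions $t\in\{1,3,5\}$. If the occurrence at position $t$ lies in clause $j$, identify $z_{i,t}$ with $\bar z_j$. Also identify $\bar u_j$ with $u_{i,t}$ if the literal is positive, and with $u_{i,t-1}$ if it is negative. The pairs $u_{i,t}z_{i,t}$ and $u_{i,t}z_{i,t+1}$ that are not among the $e_j$ are called *fillers*.

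**Probes.** For $j\le m$, add four new vertices and the two blocks
$$W_j=e_j\cup\{w_j,w_j'\},\qquad F_j=e_j\cup\{f_j,f_j'\}.$$

**Leaves.** The *load* of a vertex is the number of blocks and fillers containing it. It is at most $6+3=9$ at each $\bar z_j$ and at most $6$ elsewhere. To each $h_i$, $\bar u_j$ and $f_j$, attach $9-\text{load}$ new leaves. Let $D$ consist of the fillers and the pairs attaching the leaves.

All these vertices form $V_0$. Adding the $a_Q$ and $b_Q$ gives $O(|\varphi|)$ vertices in total, and we can reach any larger $p$ by adding isolated vertices to $V_0$. Define graphs on $S_1$ and $S_2$ by
$$
\begin{aligned}
H_1&=\{a_Qv:v\in Q\}\cup D\cup\{\text{spokes}\}\cup\{e_j:j\le m\},\\
H_2&=\{b_Qv:v\in Q\}\cup D\cup\{\text{all }e_j\}\cup\{w_jw_j',\,f_jf_j':j\le m\}.
\end{aligned}
$$
Both have maximum degree at most $15$. For $\theta\in\{0,1\}^m$, put
$$H_1^\theta=H_1\cup\{w_jw_j':\theta_j=1\}.$$

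For an assignment $x$, write $\theta=\theta(x)$. Let $G_x$ be the split graph with direct edges $D\cup\{w_jw_j':\theta_j=1\}$ and the following supplies.

| Block | Case | To source 1 | To source 2 |
|---|---|---|---|
| $Q_{i,t}$ | $x_i=1$ | $h_iz_{i,t+1}$ | $u_{i,t}z_{i,t}$ |
| $Q_{i,t}$ | $x_i=0$ | $h_iz_{i,t}$ | $u_{i,t}z_{i,t+1}$ |
| $W_j$ | $\theta_j=1$ | $w_jw_j'$ | $e_j$ |
| $W_j$ | $\theta_j=0$ | $e_j$ | $w_jw_j'$ |
| $F_j$ | always | $e_j$ | $f_jf_j'$ |

By the identifications made for the clauses,
$$\text{some }Q_{i,t}\text{ supplies }e_j\text{ to source 2}\iff x\text{ satisfies clause }j.\tag{2}$$

**Proposition 3.**

1. *If $x$ satisfies $\varphi$, then $G_x\in\mathfrak G$, $\pi_1(G_x)=H_1^{\theta(x)}$ and $\pi_2(G_x)=H_2$.*
2. *If $G\in\mathfrak G$ and $\pi_k(G)\supseteq H_k$ for both $k$, then $\pi_1(G)\supseteq H_1^{\theta(x)}$ for some $x$ satisfying $\varphi$.*
3. *If $m=0$, then among all graphs on $V$, those with projections $H_1,H_2$ are exactly the $G_x$ with $x$ satisfying $\varphi$.*

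**Corollary 4.** *With two sources, deciding whether two graphs of degree at most $15$ are the projections of a common graph is NP-complete. Given $G\in\mathfrak G$, deciding whether a specified pair has the same adjacency status throughout $\mathrm{EC}(G)$ is coNP-complete, and computing $|\mathrm{EC}(G)|$ is #P-complete.*

Both results are proved in Appendix A.3.

### 3.3. Gaussian distributions

We need marginal laws that depend on the assignment only through $\theta$. Put $\tau=1/50$ and $\gamma=\beta/(1-\beta)$, and let $\mathrm{Adj}$ denote the adjacency matrix. Source 2 has precision matrix $\Omega_2=I-\tau\,\mathrm{Adj}(H_2)$.

In $H_1$, the only neighbor of $w_j$ and of $w_j'$ is $a_j:=a_{W_j}$. Let $H^\circ$ be $H_1$ with all $w_j,w_j'$ deleted. In source 1, draw the variables of $H^\circ$ with precision matrix $I-\tau\,\mathrm{Adj}(H^\circ)$, and set
$$X_{w_j}=\tau X_{a_j}+\xi_j,\qquad X_{w_j'}=\tau X_{a_j}+\theta_j\gamma\,\xi_j+\zeta_j,\tag{3}$$
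where the $\xi_j,\zeta_j$ are independent standard normal variables. Let $\mathbb P_\theta$ be the law of $n$ observations from each source. It can be simulated for every $\theta$ without solving $\varphi$.

**Proposition 5.** *Suppose $x$ is the only satisfying assignment of $\varphi$, and $\theta(x)$ has at most $s$ ones. Then $\mathbb P_{\theta(x)}$ is the data law of a model in $\mathcal P(p,s,\beta)$ with $G^\star=G_x$.*

The proof is in Appendix A.4.

## 4. Theoretical Guarantees and Lower Bounds

### 4.1. Setup and definitions

Throughout, $\beta=\beta(p)$ is rational and tends to zero. Both $n=n(p)$ and $1/\beta$ are bounded by a polynomial in $p$ and computable in time polynomial in $p$. An *estimator* is a randomized algorithm that receives $S_1,S_2$ and the data, rounded to polynomially many bits. For rational $\alpha\in[0,1]$, put
$$\mathcal P_\alpha=\mathcal P(p,\lfloor p^\alpha\rfloor,\beta),\qquad n_\alpha^\star=\frac{2(1+\sqrt\alpha)^2\log p}{\beta^2}.$$
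A guarantee holds *on* $\mathcal P_\alpha$ if it holds for all sufficiently large $p$ and every model in the class.

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

### 4.2. Theoretical results

We begin with the upper bounds, proved in Appendix A.5.

**Theorem 6.** *There is an absolute constant $C_0$ such that the following hold on $\mathcal P_\alpha$.*

1. *If $n\ge C_0\log p$, an estimator with unrestricted running time returns a member of $\mathrm{EC}(G^\star)$ with probability at least $1-1/p$.*
2. *If $n\ge(1+\varepsilon)n_\alpha^\star$ for a fixed $\varepsilon>0$, a polynomial-time estimator returns $\pi_1(G^\star)$ and $\pi_2(G^\star)$ with probability $1-o(1)$, uniformly over the class.*

Our main results show that the second bound is sharp. They are proved in Appendix A.6.

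**Theorem 7.** *Fix $\varepsilon,\eta\in(0,1)$ and let $n\le(1-\varepsilon)n_0^\star$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator returns $\pi_1(G^\star)$ with probability at least $\eta$ on $\mathcal P_0$.*

**Theorem 8.** *Under rETH there is a constant $c>0$ with the following properties.*

1. *Fix $\alpha$ and $\varepsilon,\eta\in(0,1)$, and let $n\le(1-\varepsilon)n_\alpha^\star$. No estimator running in time $O(2^{cp})$ returns $\pi_1(G^\star)$ with probability at least $\eta$ on $\mathcal P_\alpha$.*
2. *Fix $t>0$ and let $n\le t^2/\beta^2$. No estimator $\widehat H$ running in time $O(2^{cp})$ satisfies*
$$\mathbb E\,\mathrm{SHD}\big(\widehat H,\pi_1(G^\star)\big)\le c\,\Phi(-t/2)\,p\quad\text{on }\mathcal P_1 .$$

For example, take $\beta=p^{-5}$ and one weak edge. The KTS estimator needs $O(\log p)$ observations, while polynomial time needs $(2-o(1))p^{10}\log p$ unless $\mathrm{NP}=\mathrm{RP}$. Part 2 of Theorem 8 shows that the gap extends beyond exact recovery. When $C_0\log p\le n\le t^2/\beta^2$, unlimited computation makes no error with high probability. Under rETH, a subexponential-time estimator makes order $p$ errors on the worst models for infinitely many $p$.

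**Remark 2.** The lower bounds remain valid if the estimator is told $\Omega_2$ and the list of strong edges. For large $p$, neither depends on $\theta$ in our construction.

## 5. Discussion

Under the stated hypotheses, efficient integration improves the worst-case sample size on $\mathcal P_\alpha$ by at most a constant factor over separate estimation. The estimator in Theorem 6(2) uses the other source only to propose candidate edges, and then tests each candidate locally. Theorems 7 and 8 show that no further efficient use of the projection constraints improves even the leading constant.

These are worst-case statements. They do not conflict with the good performance of coordinate descent on the random graphs simulated by KTS. They show that a general guarantee for such a method needs assumptions beyond sparsity, conditioning and combinatorial signal strength.

Several questions remain. Our examples attain the degree and boundary bounds, and they use different distributions in the two sources. We do not treat a common distribution, or hidden components with only two neighbors. For $\alpha>0$, the assumption $\mathrm{NP}\ne\mathrm{RP}$ locates the threshold within a factor of four, because $\mathcal P_0\subseteq\mathcal P_\alpha$. We do not know whether it also gives the exact constant.

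## Appendix A. Proofs

### A.1. Proof of Proposition 1

Let $U$ be the union in statement 2, with $R$ deleted. Suppose $\pi_k(G)\supseteq H_k$ for all $k$. Every edge of $U$ is realized in $G$ by a path avoiding $R$. If $U$ connects $i$ to $j$, then so does $G-R$, and hence $ij\in\pi_1(G)$.

Otherwise, let $Z$ be the component of $i$ in $U$. Let $G$ contain all pairs except those between $Z$ and $V\setminus(R\cup Z)$. Then $ij\notin\pi_1(G)$. If $S_k\supseteq R$, every edge of $H_k$ is an edge of $G$. For any other $k$, some vertex of $R$ is hidden and adjacent to all other vertices, so $\pi_k(G)$ is complete. Thus statement 1 fails. ∎

### A.2. Proof of Lemma 2

Call the components of $G[V\setminus S_1]$ and $G[V\setminus S_2]$ *cells*. For a cell $Z$, let $x_Z$ count its neighbors in $V_0$, and let $y_Z$ count the cells adjacent to it. By hypothesis, $x_Z+y_Z\le3$.

If $Z$ contains $a_Q$ or $b_Q$, then every $v\in Q$ is adjacent to $Z$ or to a cell adjacent to $Z$. Hence every cell satisfies
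$$x_Z+\sum_{Z'\text{ adjacent to }Z}x_{Z'}\ge4.\tag{4}$$
This rules out $x_Z=3$, since then $y_Z=0$.

Suppose $x_Z\le1$. Since $x_Z+y_Z\le3$, inequality (4) gives an adjacent cell $Z'$ with $x_{Z'}=2$. Its only adjacent cell is $Z$, so (4) fails at $Z'$.

Thus every cell has $x_Z=2$ and $y_Z=1$, and the cells form adjacent pairs $Z,Z'$, one hidden from each source. Such a pair has at most four neighbors in $V_0$. These include all of $Q$ whenever $a_Q$ or $b_Q$ lies in $Z\cup Z'$. Blocks are distinct, so the pair is $\{a_Q\},\{b_Q\}$ for a single $Q$, and its two neighborhoods in $V_0$ partition $Q$. ∎

### A.3. Proofs of Proposition 3 and Corollary 4

*Part 1.* The hidden components of $G_x$ are single vertices of degree three. Each $h_i$, $\bar u_j$ and $f_j$ has degree nine, each $w_j$ and $w_j'$ has degree at most two, and leaves have degree one. Every other vertex of $V_0$ has degree equal to its load. So $G_x\in\mathfrak G$. The projections follow from (1), (2) and the table.

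*Part 2.* By Lemma 2, $G$ is split. By (1), every edge of $H_k[V_0]$ is direct or is supplied to source $k$. We proceed in four steps.

(i) Leaves lie in no block, so their attaching edges are direct. These edges and the blocks give each $h_i$ and $f_j$ nine neighbors. Hence no spoke and no pair $f_jf_j'$ is direct. It follows that $F_j$ supplies $f_jf_j'$ to source 2.

(ii) The six spokes at $h_i$ must be supplied to source 1 by the six blocks $Q_{i,t}$, so each block supplies a different spoke. If $Q_{i,t}$ supplies $h_iz_{i,t+1}$, then $Q_{i,t+1}$ must supply $h_iz_{i,t+2}$, and so on around the rim. The six blocks therefore all follow the first row of the table or all follow the second. This defines $x_i$, and (2) holds for the resulting $x$.

(iii) The blocks $Q_{i,t}$ supply only spokes to source 1, and $W_j,F_j$ contain no filler. Since fillers belong to $H_1$, they are all direct. This gives each $\bar u_j$ nine neighbors, so no $e_j$ is direct.

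(iv) Each $e_j$ is therefore supplied to source 2. For $j>m$, (2) shows that $x$ satisfies clause $j$, so $x$ satisfies $\varphi$. If $j\le m$ and $x_{i_j}=1$, then (2) and step (i) leave only $W_j$ to supply $e_j$. That block then supplies $w_jw_j'$ to source 1, as required.

*Part 3.* Let $m=0$. Apart from leaf edges, each edge of $H_k[V_0]$ joins a rim vertex to a hub or tip, so $H_k[V_0]$ has no triangle. The set $S_k\setminus V_0$ is independent in $H_k$, so $H_k$ has no clique of size four.

Suppose $G$ has projections $H_1,H_2$. The neighbors of a hidden component form a clique in the projection, so Lemma 2 applies. Moreover, $G[V_0]\subseteq H_1\cap H_2=D$. Thus no spoke and no $e_j$ is direct, which is all that the degree bound was used for above. Steps (i)–(iv) now give $G[V_0]=D$ and $G=G_x$ for a satisfying $x$. Part 1 gives the converse. ∎

*Proof of Corollary 4.* Projections can be computed in polynomial time, which gives membership in the three classes. Part 3 gives NP-hardness.

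For the other claims, take a Boolean circuit $\Gamma$. Using one auxiliary variable per gate, write a 3-CNF expressing
$$(x_1=0\text{ and }y=0)\quad\text{or}\quad(x_1=1\text{ and }\Gamma(y)=1).$$
It has one known solution $x^0$ with $x_1=0$. By part 3, $|\mathrm{EC}(G_{x^0})|=1+|\Gamma^{-1}(1)|$. The pair $b_{Q_{1,0}}z_{1,1}$ is an edge of $G_x$ exactly when $x_1=1$. Its status is therefore constant on the class exactly when $\Gamma$ is unsatisfiable. ∎

### A.4. Proof of Proposition 5

*The marginals.* Write $\theta=\theta(x)$. For one probe, drop the index $j$ and put $g=\theta_j\gamma\le1/99$. By (3), the probe contributes
$$(X_w-\tau X_a)^2+\big(X_{w'}-\tau X_a-g(X_w-\tau X_a)\big)^2$$
to the quadratic form of $\Omega_1$. The affected entries are
$$
\begin{gathered}
\Omega_{ww}=1+g^2,\qquad \Omega_{w'w'}=1,\qquad \Omega_{aa}=1+\tau^2\{1+(1-g)^2\},\\
\Omega_{ww'}=-g,\qquad \Omega_{wa}=-\tau(1-g+g^2),\qquad \Omega_{w'a}=-\tau(1-g).
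\end{gathered}
$$
Thus $\Omega_1$ and $\Omega_2$ have off-diagonal supports $H_1^\theta$ and $H_2$, and their nonzero off-diagonal entries lie in $(-1,0)$. Their diagonal entries lie in $[1,1.001]$, and their absolute off-diagonal row sums are at most $0.3$. Their eigenvalues therefore lie in $[1/2,2]$, and all edges of $H_1$ and $H_2$ are strong.

Each remaining edge $w_jw_j'$ of source 1 belongs to $H_2$. Its strength in source 1 is
$$\frac{\gamma}{\sqrt{1+\gamma^2}}=\frac{\beta}{\sqrt{(1-\beta)^2+\beta^2}}\ge\beta.$$
With Proposition 3(1), this gives (A1) and (A2). Proposition 3(2) and the uniqueness of $x$ give (A3).

*The full laws.* Fix $k$. In $G_x$, the vertices hidden from source $k$ are pairwise nonadjacent and have three neighbors each. For distinct $i,j\in S_k$, let $d_{ij}$ count their common hidden neighbors. When $d_{ij}\ge1$, define
$$\sigma_{ij}=\begin{cases}1,&ij\in G_x,\\-\Omega_{k,ij}/d_{ij},&ij\notin G_x.\end{cases}$$
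These numbers are positive. Put $\sigma_{ij}=0$ when $d_{ij}=0$.

For a hidden vertex $y$ with neighbors $i,j,l$, let $\lambda_y$ be supported on those neighbors, with $\lambda_{y,i}=\sqrt{\sigma_{ij}\sigma_{il}/\sigma_{jl}}$ and symmetrically for $j$ and $l$. Then $\lambda_{y,i}\lambda_{y,j}=\sigma_{ij}$. Take the centered Gaussian law whose precision matrix has quadratic form
$$X_{S_k}^\top\Omega_kX_{S_k}+\sum_{y\notin S_k}\big(X_y-\lambda_y^\top X_{S_k}\big)^2 .$$
This form is positive definite, and the marginal precision matrix on $S_k$ is $\Omega_k$. Its off-diagonal entries involving hidden vertices have the required support. Its entry at distinct $i,j\in S_k$ is $\Omega_{k,ij}+d_{ij}\sigma_{ij}$, which vanishes exactly when $ij\notin G_x$. ∎

### A.5. Proof of Theorem 6

Both parts use a screening step similar to the support test of Misra et al. (2020). All comparisons below have slack, so rounding does not affect them.

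**Lemma 9.** *Under (A1), $\lceil C_0\log p\rceil$ observations per source yield, in polynomial time, edge sets $\widehat E_1,\widehat E_2$ such that with probability at least $1-1/p$,*
$$\{\text{strong edges of source }k\}\subseteq\widehat E_k\subseteq\pi_k(G^\star),\qquad k=1,2.$$

*Proof.* Fix a source. Let $r_{ij\mid T}$ be the partial correlation given $X_T$, and let $r_{ij}$ be the partial correlation given all other observed variables. By the Markov property, $r_{ij\mid T}=r_{ij}$ whenever $T$ contains all other projected neighbors of $i$ and $j$. There are at most $36$ of these, so
$$|r_{ij}|=\min_{|T|\le36}\ \max_{|T'|\le36}|r_{ij\mid T\cup T'}|,\tag{5}$$
where $T,T'\subseteq S_k\setminus\{i,j\}$. Indeed, taking $T$ to be this neighborhood gives one inequality, and taking $T'$ to be it gives the other.

Each term in (5) is a continuous function of a covariance submatrix of order at most $74$ with eigenvalues in $[1/2,2]$. By compactness, there is an absolute $u>0$ such that entrywise covariance error at most $u$ changes every term by less than $\rho/2$. Bernstein's inequality and a union bound give this accuracy in both sources with probability at least $1-1/p$, if $C_0$ is large enough. Let $\widehat E_k$ consist of the pairs for which the sample version of (5) exceeds $\rho/2$. ∎

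*Part 1.* Among graphs $G\in\mathfrak G$ with $\pi_k(G)\supseteq\widehat E_k$ for both $k$, return one with the fewest projected edges. On the event of Lemma 9, $G^\star$ is feasible. By (A3), the projections of every feasible graph contain those of $G^\star$. The output therefore lies in $\mathrm{EC}(G^\star)$.

*Part 2.* Apply Lemma 9 to the first $n_0=\lceil C_0\log p\rceil=o(n)$ observations. Condition on them, and suppose its event occurs. Let $J_k$ consist of the pairs of $\widehat E_1\cup\widehat E_2$ inside $S_k$. This graph has degree at most $36$, and it contains $\pi_k(G^\star)$ by (A2).

For $ij\in J_k$, let $T$ be the set of other $J_k$-neighbors of $i$ and $j$, so that $r_{ij\mid T}=r_{ij}$. Compute the sample partial correlation $\widehat r$ given $X_T$ from the remaining observations. Keep $ij$ if
$$U_{ij}:=\frac{\sqrt n\,|\widehat r|}{\sqrt{1-\widehat r^{\,2}}}\ge\sqrt{(2+\varepsilon)\log p}.$$

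Projecting out the columns in $T$ leaves $\nu=n-n_0-|T|$ independent Gaussian pairs with correlation $r_{ij}$. Decomposing the second residual vector along the first gives
$$\frac{\widehat r}{\sqrt{1-\widehat r^{\,2}}}=\frac{Z+\chi_\nu\, r_{ij}/\sqrt{1-r_{ij}^2}}{\chi_{\nu-1}},$$
where $Z$ is standard normal and $\chi_\nu,\chi_{\nu-1}$ are chi variables with the indicated degrees of freedom.

There are $O(p)$ tests, and $n/\log p\to\infty$. By union bounds, the following hold together with probability $1-o(1)$:

- all the chi variables equal $(1+o(1))\sqrt n$;
- every test has $|Z|\le\sqrt{2\log p}+(\log p)^{1/4}$;
- every weak edge has $|Z|\le\sqrt{2\alpha\log p}+(\log p)^{1/4}$.

Nonedges then have $U_{ij}\le(1+o(1))\sqrt{2\log p}$, and strong edges have $U_{ij}/\sqrt{\log p}\to\infty$. Weak edges have
$$\frac{U_{ij}}{\sqrt{2\log p}}\ge\sqrt{1+\varepsilon}\,(1+\sqrt\alpha)-\sqrt\alpha-o(1)\ge\sqrt{1+\varepsilon}-o(1).$$
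Every test is therefore correct. ∎

### A.6. Proofs of Theorems 7 and 8

The proofs use two lemmas. The first says that every estimator performs badly under some $\mathbb P_\theta$. The second finds such a $\theta$ by simulation. If the estimator is good on the class, that $\theta$ cannot come from the satisfying assignment, and repeated exclusions of this kind reveal the assignment. We state the lemmas, deduce the theorems, and then prove the lemmas.

**Lemma 10.** *Let $\widehat\theta\in\{0,1\}^m$ be any randomized function of the data and the instance.*

1. *Suppose $m\to\infty$, $\gamma\to0$ and $1\le s'\le m/2$. Suppose also that, for a fixed $\varepsilon'>0$,*
$$\gamma\sqrt n\le(1-\varepsilon')\big(\sqrt{2\log m}+\sqrt{2\log s'}\big).$$
*Then $\min_{\|\theta\|_1=s'}\mathbb P_\theta(\widehat\theta=\theta)\to0$, uniformly in $\widehat\theta$ and the instance.*
2. *For all $m$, $n$ and $\gamma$, we have $\max_\theta\mathbb E_\theta\|\widehat\theta-\theta\|_1\ge m\,\Phi(-\gamma\sqrt n/2)$.*

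Given a graph estimator with time bound $T(p)$, stop it at that bound on every input. Set $\widehat\theta_j=1$ exactly when it outputs the edge $w_jw_j'$. Let $R(\theta)$ denote either $\mathbb P_\theta(\widehat\theta\ne\theta)$ or $m^{-1}\mathbb E_\theta\|\widehat\theta-\theta\|_1$.

**Lemma 11.** *Fix $\eta'>0$. Given an instance and a list $\Theta\subseteq\{0,1\}^m$, one can find in time $|\Theta|\,T(p)\,p^{O(1)}$ a vector $\theta^\circ\in\Theta$ that satisfies $R(\theta^\circ)>\max_\Theta R-\eta'$ with probability at least $1-4^{-p}$.*

We also use three published results.

- **Isolation** (Valiant and Vazirani 1986). If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF with probability at least $2/3$, then $\mathrm{NP}=\mathrm{RP}$.
- **Sparse isolation.** Under rETH there are $c_0,\Delta>0$ such that no randomized algorithm does this in time $O(2^{c_0N})$ for formulas with $N$ variables and at most $\Delta N$ clauses. Without the clause bound, this is due to Calabro et al. (2008). The bound follows from the sparsification lemma of Impagliazzo et al. (2001). For any $\epsilon>0$, that lemma writes the solution set, in time $2^{\epsilon N}N^{O(1)}$, as a union of the solution sets of at most $2^{\epsilon N}$ 3-CNFs with $O_\epsilon(N)$ clauses each.
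- **Shattering** (Sauer 1972; Shelah 1972). Any set of more than $\sum_{i<m}\binom li$ strings in $\{0,1\}^l$ shows all $2^m$ patterns on some $m$ coordinates.

Both reductions prune a list of prefixes. This technique, and its combination with shattering, come from work on approximable and membership comparable sets (Beigel et al. 1995; Ogihara 1995; Sivakumar 1999).

Let $x$ be the unique solution of a formula with at most $N$ variables. Suppose we have a *deletion rule*: given more than $M$ and at most $2M$ distinct strings of equal length, it names one that is not a prefix of $x$. Start with the empty string. Repeatedly replace each string by its two one-bit extensions, and delete strings until at most $M$ remain. After at most $NM$ deletions, the list contains $x$, which we find by checking each entry. In both reductions $NM\le2^p$, so all calls to Lemma 11 succeed with probability at least $1-2^{-p}$.

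*Proof of Theorem 7.* Suppose the estimator exists. Let $\varphi$ be uniquely satisfiable, with $N=|\varphi|$ large. Choose an integer $d$ with $d/(d+1)>1-\varepsilon/2$, and put $M=m=N^d$.

To define the deletion rule, take any $m$ strings $y_1,\dots,y_m$ from the list. Extend $\varphi$ by variables $g_j$ and clauses expressing
$$g_j=1\iff\text{the assignment begins with }y_j .$$
With one auxiliary variable per gate, the extended 3-CNF has size $O(mN)$ and is still uniquely satisfiable. Probe $g_1,\dots,g_m$, and pad the construction to $p=C_1mN$ vertices for a fixed integer $C_1$. Let $\Theta$ be the $m$ unit vectors, and let $R$ be the error probability.

Since $\log m/\log p\to d/(d+1)$ and $\gamma/\beta\to1$,
$$\gamma^2n\le(1+o(1))\,\frac{1-\varepsilon}{1-\varepsilon/2}\,2\log m .$$
Lemma 10(1) with $s'=1$ gives $\max_\Theta R=1-o(1)$. Lemma 11 therefore finds a unit vector $\theta^\circ$, say the $j$th, with $R(\theta^\circ)>1-\eta$.

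If $y_j$ were a prefix of the solution, the probes would take the value $\theta^\circ$. By Proposition 5, $\mathbb P_{\theta^\circ}$ would be the data law of a model in $\mathcal P_0$ with first projection $H_1^{\theta^\circ}$. The assumed guarantee would then give $R(\theta^\circ)\le1-\eta$, a contradiction. So we may delete $y_j$.

The whole search takes polynomial time, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Theorem 8.* Let $\varphi$ be uniquely satisfiable, with $N$ variables and at most $\Delta N$ clauses. For a fixed integer $C_2\ge2$, the construction can be padded to $p=C_2N$ vertices for every choice of probes. Let $\mathrm{Ent}$ denote binary entropy. Choose a rational $\kappa\in(0,1/2)$ and then $c>0$ such that
$$3\,\mathrm{Ent}(\kappa)+\kappa+cC_2<c_0,\qquad cC_2\le\kappa/3.\tag{6}$$
These choices depend only on $c_0$ and $\Delta$. Put $m=\lfloor\kappa N\rfloor$ and $M=\sum_{i<m}\binom Ni$. Both $M$ and $\binom Nm$ are at most $2^{\mathrm{Ent}(\kappa)N}$.

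Suppose an estimator violates one of the two parts. Given a list of more than $M$ strings, find by exhaustive search $m$ coordinates on which it shows every pattern. Probe those variables.

For part 1, let $R$ be the error probability, and let $\Theta$ consist of the vectors with exactly $s'=\min\{\lfloor p^\alpha\rfloor,\lfloor m/2\rfloor\}$ ones. We have $\log m=(1+o(1))\log p$ and $\log s'=(\alpha+o(1))\log p$. Lemmas 10(1) and 11 give $\theta^\circ\in\Theta$ with $R(\theta^\circ)>1-\eta$.

For part 2, let $R$ be the normalized Hamming risk and let $\Theta=\{0,1\}^m$. Since $\gamma\sqrt n\le t+o(1)$, Lemmas 10(2) and 11 give, for large $N$, a vector $\theta^\circ$ with
$$R(\theta^\circ)>\tfrac12\Phi(-t/2)\ge c\,\Phi(-t/2)\,p/m .$$
The last inequality uses (6). Note that $\mathrm{SHD}(\widehat H,H_1^\theta)\ge\|\widehat\theta-\theta\|_1$.

In either case, Proposition 5 and the assumed guarantee imply $\theta^\circ\ne\theta(x)$. Some listed string shows the pattern $\theta^\circ$ on the probes, and we delete it.

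The total running time is at most
$$NM\left\{\binom Nm M+2^m2^{cp}\right\}N^{O(1)}\le2^{(3\mathrm{Ent}(\kappa)+\kappa+cC_2)N}N^{O(1)} .$$
By (6), this contradicts sparse isolation. ∎

*Proof of Lemma 10.* Stack the $n$ observations in (3). The data are equivalent to the source 2 sample, the sample on $H^\circ$, and the vectors $\xi_j$ and $\xi_j'=\theta_j\gamma\xi_j+\zeta_j$ in $\mathbb R^n$. Only the $\xi_j'$ involve $\theta$. Conditionally on everything else, the statistics
$$Y_j=\frac{\langle\xi_j,\xi_j'\rangle}{\|\xi_j\|}\sim N(\theta_j\mu_j,1),\qquad\mu_j=\gamma\|\xi_j\|,$$
are independent and sufficient.

For part 1, Gaussian concentration shows that, with probability at least $1-1/m$, every $\mu_j$ is at most
$$\mu:=\gamma\big(\sqrt n+2\sqrt{\log m}\big)=\gamma\sqrt n+o\big(\sqrt{\log m}\big).$$
On this event, the $Y_j$ can be simulated from independent $Y_j'\sim N(\theta_j\mu,1)$ by rescaling and adding noise. It suffices to treat the $Y_j'$.

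Under the uniform prior on vectors with $s'$ ones, the Bayes rule selects the $s'$ largest coordinates. It succeeds only if
$$\min_{j:\,\theta_j=1}Y_j'>\max_{j:\,\theta_j=0}Y_j'.$$
The maximum of $l$ independent standard normal variables is $\sqrt{2\log l}+O_P(1)$, uniformly in $l\ge1$. The left side is therefore $\mu-\sqrt{2\log s'}+O_P(1)$, and the right side is $\sqrt{2\log m}+O_P(1)$. Their difference tends to $-\infty$ in probability, so the Bayes success probability tends to zero.

For part 2, take the uniform prior on $\{0,1\}^m$. The Bayes error in coordinate $j$ is $\mathbb E\,\Phi(-\mu_j/2)$. The function $u\mapsto\Phi(-u)$ is convex and decreasing on $[0,\infty)$, and $\mathbb E\mu_j\le\gamma\sqrt n$. Jensen's inequality gives the claim. ∎

*Proof of Lemma 11.* The laws $\mathbb P_\theta$ have explicit, well-conditioned rational precision matrices. Rounded samples from them can be generated in polynomial time within total variation distance $\eta'/6$. For each $\theta\in\Theta$, run the estimator on $O(p/\eta'^2)$ independent simulated data sets and average the loss, which lies in $[0,1]$. Since $|\Theta|\le2^p$, Hoeffding's inequality puts every average within $\eta'/3$ of $R(\theta)$ with probability at least $1-4^{-p}$. Return a vector with the largest average. ∎
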